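# The Entropy Loss of Toeplitz Wiretap Codes for Arbitrary Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard wiretap scheme inverts modified Toeplitz hashing and then applies an error-correcting code. It hides a random message whenever the eavesdropper's min-entropy exceeds the message length by $2\ln(1/\varepsilon)$ nats. We determine the excess needed to hide *every* message on *every* classical channel, with the channel and the messages chosen independently of the seed. Let the hash function act on $k$ symbols of a fixed finite field, at a rate bounded away from 0 and 1. For constant $\varepsilon$ the excess is
$$\tfrac12\ln^2k+\big(\Phi^{-1}(1-\varepsilon)+o(1)\big)\sqrt{\tfrac13\ln^3k},$$
which is the Erdős–Turán law for the order of a random permutation. For $\varepsilon=e^{-k^\gamma}$ with $0<\gamma<1$ it is $(\max\{2,1/\gamma\}+o(1))k^\gamma$. The unmodified scheme therefore keeps its asymptotic rate for arbitrary messages without channel symmetry and without a linear code. We also give a counterexample to a published reduction from random to arbitrary messages for non-binary symmetric channels.

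## 1 Random and Arbitrary Messages on the Wiretap Channel

In the wiretap scenario, a sender transmits a message to a receiver while an eavesdropper observes a noisy version of the transmission. Modular schemes treat the two resulting tasks separately. The sender picks a random preimage $V$ of the message under a seeded hash function, which provides secrecy. She then encodes $V$ with an error-correcting code, which provides correctness. A common choice of hash function is the modified Toeplitz family of Hayashi [9], since both the function and its inverter need only one polynomial multiplication.

For a uniformly random message, secrecy follows from the left-over hash lemma [8]. All that matters about the code and the channel is the min-entropy of $V$ given the eavesdropper's observation. Cryptographic applications require more: no two messages should be distinguishable [2]. The left-over hash lemma averages over messages and does not exclude that a few of them are exposed.

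One way to close this gap is symmetry. Bellare, Tessaro and Vardy [1, 2] show that for linear schemes on binary-input symmetric channels, all messages are equally well hidden. Hänggi, Méndez Veiga and Wang [7] study the Toeplitz and finite field inverters on channels whose states are chosen by the adversary. They state an extension of this reduction to prime alphabets, and ask what can be obtained when their symmetry conditions are relaxed.

The other known way is to change the scheme. One can lengthen the seed by a uniform shift of the message, which makes every message random; see Hayashi and Matsumoto [10], and [11, 16] for general hash families of this kind. One can expurgate messages, as Vázquez-Castro and Hayashi [14] do for asymmetric channels. Wiese and Boche [15] give an eigenvalue criterion for secrecy of each message. They satisfy it with Ramanujan graphs and with a restriction of the finite field function, but neither of their constructions is efficient.

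This leaves a question about the scheme as it is written in [7]. Does the plain Toeplitz inverter hide every message once the min-entropy is large enough, and if so, how large is enough? We know of no earlier upper bound, and of no lower bound beyond the one that holds for random messages [13].

### 1.1 Our Contribution

Let the hash function map $k$ symbols of $\mathbb F_q$ to $\ell$ symbols. We call the difference between the min-entropy and the message length the *slack*. The *entropy loss* $\Lambda(\varepsilon)$ is the slack beyond which every channel is $\varepsilon$-secret for arbitrary messages. Channels are classical, and channels and messages do not depend on the seed. Our results are the following.

- We prove a left-over hash lemma for each fixed message, valid for all codes and channels (Theorem 1). Compared with random messages, it costs $3\sqrt k+O(\ln q)$ additional nats and an additive error $q^{-(k-\ell)}$. At the price of a further error $\eta$, the term $3\sqrt k$ becomes $O(\ln k\cdot\ln(k/\eta))$ (Corollary 1).

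- We determine $\Lambda(\varepsilon)$ for fixed $q$ and $\ell/k$ bounded away from 0 and 1. For constant $\varepsilon$ we obtain the two leading terms given in the abstract (Theorem 2). If $\kappa=\ln(1/\varepsilon)$ satisfies $\kappa/\ln k\to\infty$ and $\kappa=o(k)$, then (Theorem 3)
$$\Lambda(\varepsilon)=(1+o(1))\,\kappa\cdot\max\Big\{2,\frac{\ln k}{\ln(\kappa/\ln k)}\Big\}.$$
In this range, arbitrary messages cost the same as random ones to first order exactly when $\kappa\ge k^{1/2-o(1)}$. The lower bounds use channels built for the purpose.

- We show that the reduction in Theorem 3 of [7] fails over large prime fields, already for two uses of a strongly symmetric channel (Section 4.4). For the Toeplitz inverter, our bound recovers the application made of it in Theorem 4 of [7], and removes the symmetry and linearity assumptions (Section 3.4). Theorem numbers in [7] refer to the version of April 2024.

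Both sides of the argument rest on one observation. The Fourier frequencies of the eavesdropper's view, as a function of the seed, are products of two polynomials. Leakage can add up only when one polynomial has many factorizations.

**Outline.** Section 2 fixes the model. Section 3 proves the security bound and Section 4 constructs attacks. Section 5 shows that the two match, and Section 6 concludes.

## 2 Background and Previous Results

### 2.1 Notation

Entropies are in nats, $d(\cdot,\cdot)$ is the variational distance, and $\Phi$ is the standard normal distribution function. We write $\mathbb F=\mathbb F_q$ and $k=b+\ell$ with $b,\ell\ge1$. A vector in $\mathbb F^n$ is identified with a polynomial in $\mathbb F[x]$ of degree less than $n$, and $\langle\cdot,\cdot\rangle$ is the standard bilinear form on coefficient vectors.

A *prime* is a monic irreducible polynomial, always denoted by $P$. The number $\pi_j$ of primes of degree $j$ satisfies the classical estimates
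$$\frac{q^j}{2j}\le\pi_j\le\frac{q^j}{j},\qquad \pi_j=\frac{q^j}{j}+O\Big(\frac{q^{j/2}}{j}\Big).\tag{1}$$

Throughout, $R$ is uniform on $\mathbb F^b$. For every monic polynomial $g$,
$$\Pr[g\mid R,\ R\ne0]\le q^{-\deg g},\qquad\text{and}\qquad \Pr[g\mid R]=q^{-\deg g}\ \text{ if }\deg g\le b.\tag{2}$$
Sums and products over $P\mid r$ run over the distinct prime factors of $r$. By (1) and (2), every function $\varphi\ge0$ satisfies
$$\mathbf E\Big[\mathbb 1[R\neq0]\sum_{P\mid R}\varphi(\deg P)\Big]\le\sum_{j\le k}\frac{\varphi(j)}{j}.\tag{3}$$

### 2.2 The Toeplitz Scheme

The seed $s$ is uniform on $\mathbb F^{k-1}$. It defines the $\ell\times b$ matrix $T(s)$ with entries $s_{i+j}$, for $0\le i<\ell$ and $0\le j<b$. This is a Toeplitz matrix with its columns listed in reverse order. The extractor and its inverter are
$$\mathrm{Ext}((r,y),s)=T(s)r+y,\qquad \mathrm{Inv}(m,s,r)=(r,\ m-T(s)r).$$
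To send $m\in\mathbb F^\ell$, the sender transmits $\mathrm{ECC}(\mathrm{Inv}(m,s,R))$. This is Protocol 1 of [7], whose correctness is inherited from the code.

We use the Toeplitz structure only through the identity
$$\langle a,T(s)r\rangle=\langle s,ar\rangle\qquad(a\in\mathbb F^\ell,\ r\in\mathbb F^b),\tag{4}$$
where $ar$ is the product of polynomials. In particular, $T(s)r$ is uniform for each $r\ne0$, because every nonzero linear form of it is a nonzero linear form of $s$.

### 2.3 Secrecy and Entropy Loss

Fix a strategy of the adversary which does not depend on the seed. Together with the code, it defines a channel $W(z|v)$ from $\mathbb F^k$ to a finite set. Let $Q_m$ be the joint distribution of the seed and the channel output when $m$ is sent. As in [7], secrecy for arbitrary and for random messages is measured by
$$\epsilon^{mt}(W)=\max_{m,m'}d(Q_m,Q_{m'}),\qquad \epsilon^{rm}(W)=\mathbf E_m\,d(Q_m,\mathbf E_{m'}Q_{m'}).$$

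**Definition 1 (Slack).** The *slack* $\sigma(W)$ is defined by
$$e^{-\sigma(W)}=q^{-b}\sum_z\max_vW(z|v).\tag{5}$$
The *smooth slack* $\sigma^\delta(W)$ is the supremum of $\sigma(\tilde W)$ over all $\tilde W$ with $0\le\tilde W\le W$ and $q^{-k}\sum_{v,z}(W-\tilde W)(z|v)\le\delta$.

For uniform $V$ we have $\sigma(W)=\mathrm H_{\min}(V|Z)-\ell\ln q$. Moreover $\sigma^\delta(W)\ge \mathrm H^\delta_{\min}(V|Z)-\ell\ln q$ for the smooth min-entropy of [7]: given $\tilde P_{VZ}$ which is $\delta$-close to $P_{VZ}$, take $\tilde W=q^k\min\{P_{VZ},\tilde P_{VZ}\}$. For a deterministic channel, the sum in (5) is the number of outputs that occur.

The Toeplitz family is two-universal, so the left-over hash lemma [8] gives
$$\epsilon^{rm}(W)\le\tfrac12e^{-\sigma(W)/2}.\tag{6}$$

**Definition 2 (Entropy loss).** For $0<\varepsilon<1$, let
$$\Lambda(\varepsilon)=\sup\{\sigma(W):\ \epsilon^{mt}(W)>\varepsilon\},$$
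where $W$ ranges over all channels with input set $\mathbb F^k$.

## 3 Security Bound

We first reduce secrecy to a weighted count of divisors, and then choose the weights.

### 3.1 From Secrecy to Divisors

The next lemma is a second-moment bound for each message, in the spirit of the eigenvalue bound of [15]. It lets us discard some values of the sender's randomness and give weights to the others.

**Lemma 1.** Let $G\subseteq\mathbb F^b\setminus\{0\}$ and $w:G\to(0,\infty)$. Suppose that
$$\sum_{r\in G,\ r\mid f}\frac1{w(r)}\le\Delta$$
for every nonzero $f$ of degree less than $k$. For a channel $W$ and $0\le\tilde W\le W$, put
$$A_m(s,z)=q^{-(k-1)}q^{-b}\sum_{r\in G}\tilde W(z\,|\,r,m-T(s)r).$$
Then, for all $m$ and $m'$,
$$\tfrac12\|A_m-A_{m'}\|_1\le\sqrt{\Delta\ \mathbf E\big[w(R)\mathbb 1[R\in G]\big]\ e^{-\sigma(\tilde W)}}.$$

*Proof.* Fix a nontrivial additive character $\psi$ of $\mathbb F$ and expand
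$$\tilde W(z|r,y)=\sum_{a\in\mathbb F^\ell}c_z(r,a)\,\psi(\langle a,y\rangle).$$
The terms with $a=0$ contribute to $A_m$ a function $\bar A$ which does not depend on $m$. By (4), the other terms give
$$\|A_m-\bar A\|_1=q^{-b}\sum_z\mathbf E_s|g_z(s)|,$$
where
$$g_z(s)=\sum_{f\ne0}\psi(-\langle s,f\rangle)\sum_{\substack{r\in G,\ a\in\mathbb F^\ell\\ ar=f}}c_z(r,a)\,\psi(\langle a,m\rangle).$$

Here $\deg f\le k-2$, so distinct $f$ give distinct characters of $s$. In the inner sum, $r$ is a divisor of $f$ and determines $a$. Let $\mu_z=\max_v\tilde W(z|v)$. We apply Parseval's identity in $s$, then the Cauchy–Schwarz inequality with weights $w$, and then Parseval's identity in $y$:
$$\mathbf E_s|g_z(s)|^2\le\Delta\sum_{r\in G}w(r)\sum_a|c_z(r,a)|^2\le\Delta\,\mu_z\sum_{r\in G}w(r)\,\mathbf E_y\tilde W(z|r,y).$$
Since $\sum_z\tilde W(z|r,y)\le1$, the Cauchy–Schwarz inequality over $s$ and $z$ yields
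$$\|A_m-\bar A\|_1\le\sqrt{\Delta\cdot q^{-b}\sum_z\mu_z\cdot q^{-b}\sum_{r\in G}w(r)}.$$
The claim follows from (5) and the triangle inequality. ∎

### 3.2 Counting Divisors

A polynomial of degree less than $k$ has room for about $k/j$ prime factors of degree $j$. We therefore charge $r$ for its factors of small degree. For $1\le t\le k$ and $r\ne0$, define
$$w_t(r)=\prod_{P\mid r}\max\Big\{1,\frac t{\deg P}\Big\}.$$

**Lemma 2.** Every nonzero $f$ of degree less than $k$ satisfies
$$\sum_{r\mid f}\frac1{w_t(r)}\le(q-1)e^{k/t}.$$

*Proof.* Let $e_P$ be the multiplicity of $P$ in $f$. A divisor of $f$ is a nonzero scalar times $\prod_PP^{i_P}$ with $0\le i_P\le e_P$. The sum therefore equals
$$(q-1)\prod_{P\mid f}\Big(1+e_P\min\Big\{1,\frac{\deg P}t\Big\}\Big)\le(q-1)\exp\Big(\sum_P\frac{e_P\deg P}t\Big),$$
and $\sum_Pe_P\deg P=\deg f<k$. ∎

**Lemma 3.** For $0<\lambda\le1$,
$$\mathbf E\big[w_t(R)^\lambda\,\mathbb 1[R\ne0]\big]\le\exp\big((1+1/\lambda)\,t^\lambda\big).$$

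*Proof.* We have $w_t(r)^\lambda\le\prod_{\deg P\le t}\big(1+\mathbb 1[P\mid r]\,(t/\deg P)^\lambda\big)$. Expand this product and apply (2) to each term. By (1), the expectation is at most
$$\prod_{\deg P\le t}\big(1+q^{-\deg P}(t/\deg P)^\lambda\big)\le\exp\Big(t^\lambda\sum_{j\ge1}j^{-1-\lambda}\Big).$$
The last sum is at most $1+1/\lambda$. ∎

### 3.3 A Left-Over Hash Lemma for Every Message

**Theorem 1.** Let $1\le t\le k$ and $1\le\tau\le\infty$, and put $G=\{r\ne0:w_t(r)\le\tau\}$. For every channel $W$ and every $\delta\ge0$,
$$\epsilon^{mt}(W)\le\sqrt{(q-1)\,e^{k/t}\ \mathbf E\big[w_t(R)\mathbb 1[R\in G]\big]\ e^{-\sigma^\delta(W)}}+\Pr[R\notin G]+\delta.$$

*Proof.* Take $\tilde W$ as in Definition 1 and $A_m$ as in Lemma 1. Then $Q_m-A_m\ge0$. For $r\in G$ the vector $m-T(s)r$ is uniform. Hence the total mass of $A_m$ is
$$q^{-k}\sum_{r\in G}\sum_{y,z}\tilde W(z|r,y)\ge1-\Pr[R\notin G]-\delta$$
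for every $m$. It follows that
$$d(Q_m,Q_{m'})\le\tfrac12\|A_m-A_{m'}\|_1+\Pr[R\notin G]+\delta.$$
Apply Lemmas 1 and 2 and optimize over $\tilde W$. ∎

**Corollary 1.** For every channel $W$ and every $\delta\ge0$,
$$\epsilon^{mt}(W)\le\sqrt{(q-1)\,e^{3\sqrt k-\sigma^\delta(W)}}+\delta+q^{-b}.\tag{7}$$
For $k\ge3$ and $0<\eta<1$, put $L=(e+e\ln k+\ln(1/\eta))\ln k$. Then also
$$\epsilon^{mt}(W)\le\sqrt{(q-1)\,e^{1+L-\sigma^\delta(W)}}+\eta+\delta+q^{-b}.\tag{8}$$

*Proof.* For (7), take $t=\sqrt k$ and $\tau=\infty$, and use Lemma 3 with $\lambda=1$. For (8), take $t=k$ and $\tau=e^L$. Lemma 3 with $\lambda=1/\ln k$ and Markov's inequality give $\Pr[R\ne0,\ w_k(R)>\tau]\le\eta$. ∎

Thus every smooth min-entropy estimate, including those of [7] for channels with memory, gives a bound for arbitrary messages.

### 3.4 Example: Type-Constrained Arbitrarily Varying Channels

Consider a finite family of finite channels $W_\theta$ with Shannon capacities $C_\theta$. In $n$ channel uses, state $\theta$ occurs $nf_\theta$ times, in an order which the adversary chooses independently of the seed. Let $\bar C=\sum_\theta f_\theta C_\theta$, and let $\mathrm{ECC}$ be any map from $\mathbb F^k$ to input sequences.

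The capacity-achieving output distribution $\bar W_\theta$ satisfies $D(W_\theta(\cdot|x)\,\|\,\bar W_\theta)\le C_\theta$ for every input $x$ [6, Theorem 4.5.1]. Let $c$ bound $|\ln(W_\theta(z|x)/\bar W_\theta(z))|$ wherever $W_\theta(z|x)>0$. For any order and any codeword, Hoeffding's inequality shows that
$$\sum_i\ln\frac{W_{\theta_i}(Z_i|x_i)}{\bar W_{\theta_i}(Z_i)}\le n\bar C+c\sqrt{2n\ln(1/\delta)}$$
except with probability $\delta$. Deleting the exceptional outputs gives
$$\sigma^\delta\ge b\ln q-n\bar C-c\sqrt{2n\ln(1/\delta)}.$$
By (7) with $\delta=\varepsilon/3$, the scheme has $\epsilon^{mt}\le\varepsilon$ for every order as soon as
$$\ell\ln q\le k\ln q-n\bar C-c\sqrt{2n\ln(3/\varepsilon)}-3\sqrt k-2\ln(3/\varepsilon)-\ln q.$$

For symmetric channels, $C_\theta$ is the mutual information at uniform input. We then obtain, for the Toeplitz inverter, the asymptotic message length stated in Theorem 4 of [7].

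### 3.5 Example: Irreducible Randomness

The sender can avoid almost all of the additional loss without changing the seed or the receiver. Let $b\ge2$, and suppose that she draws $r$ uniformly from the set $G$ of primes of degree $b-1$. Rejection sampling does this in expected polynomial time.

Lemma 1 applies with $w=1$ and $\Delta=k/(b-1)$. By (1), $\Pr[R\in G]\ge1/(2q(b-1))$. The new view dominates $A_m/\Pr[R\in G]$, which has mass at least $1-\delta/\Pr[R\in G]$. As in the proof of Theorem 1, this variant satisfies
$$\epsilon^{mt}\le\sqrt{2qk\,e^{-\sigma^\delta(W)}}+2qk\delta.$$
Its entropy loss is thus at most $2\ln(1/\varepsilon)+\ln(2qk)$. In the rest of the paper the randomness is again uniform.

## 4 Attacks

### 4.1 From Divisors to Attacks

We now show that common multiples cause real leakage.

**Definition 3 (Cluster).** A set $C\subseteq\mathbb F^b\setminus\{0\}$ is a *cluster* if there is a nonzero polynomial $f$ such that every $r\in C$ divides $f$ and satisfies $\deg(f/r)\le\ell/2$.

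**Lemma 4.** Suppose that disjoint clusters, each of size at least $\tau$, cover a fraction $p$ of $\mathbb F^b$. For every integer $1\le c\le\ell/2$ there is a deterministic channel $W$ with
$$\epsilon^{mt}(W)\ge p\,(1-q^{-c}),\qquad e^{-\sigma(W)}\le\frac{q^cp}{\tau}+q^{-b}.$$

*Proof.* Let the clusters be $C_i$, with common multiples $f_i$. On input $(r,y)$ with $r\in C_i$, the channel outputs $i$ and the $c$ symbols
$$\langle x^jf_i/r,\ y\rangle,\qquad 0\le j<c.$$
These are defined because $\deg(x^jf_i/r)<\ell$. If $r$ lies in no cluster, the output is $\bot$. There are at most $pq^b/\tau$ clusters, hence at most $q^cpq^b/\tau+1$ outputs. This gives the bound on the slack.

Consider the test which accepts if the output is not $\bot$ and its $c$ symbols equal $-\langle s,x^jf_i\rangle$. For the message $0$ we have $y=-T(s)r$, so by (4) the test accepts with probability $p$.

For a uniform message, $y$ is uniform and independent of $(r,s)$. The polynomials $x^jf_i/r$ are linearly independent, so the test accepts with probability $pq^{-c}$. Some fixed message is therefore accepted with probability at most $pq^{-c}$. ∎

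### 4.2 Constructing Clusters

We form clusters by exchanging prime factors for other primes of the same degree. Put $j_0=\lceil4\log_qk\rceil$, and let $\Omega$ and $j_1$ be positive integers with $2\Omega j_1\le\ell$. For $j_0\le j\le j_1$ let
$$h_j=\Big\lfloor\frac{\ell}{2\Omega j}\Big\rfloor,\qquad\text{so that}\qquad\frac{\ell}{4\Omega j}\le h_j\le k\le\pi_j.$$
Arrange the primes of degree $j$ in $\lfloor\pi_j/h_j\rfloor$ disjoint *cells* of size $h_j$. The cells contain at least half of these primes and miss fewer than $k$ of them.

A cell is *active* for $r\ne0$ if it contains exactly one prime factor of $r$, counted with multiplicity. The *class* $C(r)$ consists of all polynomials obtained from $r$ by replacing the factor in each active cell with an arbitrary member of that cell.

**Lemma 5.** The classes partition $\mathbb F^b\setminus\{0\}$, and $|C(r)|$ is the product of the sizes of the cells active for $r$. If at most $\Omega$ cells are active for $r$, then $C(r)$ is a cluster.

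*Proof.* A replacement preserves the degree, the set of active cells, and the cofactor $r_0$ that remains after removing the factors in active cells. The first two claims follow from unique factorization.

Let $f$ be $r_0$ times the product of all primes in all active cells. Every $r'\in C(r)$ divides $f$. An active cell of degree $j$ contributes at most $jh_j\le\ell/(2\Omega)$ to $\deg(f/r')$, so $\deg(f/r')\le\ell/2$. ∎

### 4.3 A Generic Attack

We also need the familiar loss of $2\ln(1/\varepsilon)$, which Radhakrishnan and Ta-Shma [13] proved for extractors. Here is a short proof for our setting.

**Lemma 6.** For every power $N\le q^b$ of $q$, there is a channel with $\sigma(W)\ge\ln(N/2)$ and $\epsilon^{mt}(W)\ge1/\sqrt{6N}$.

*Proof.* Partition $\mathbb F^b$ into blocks of size $N$, and let $g:\mathbb F^k\to\{\pm1\}$ be a uniformly random function. On input $v=(r,y)$, the channel outputs the block of $r$ and $g(v)$. It has at most $2q^b/N$ outputs, which bounds the slack.

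Fix $m\ne m'$. Given the seed and the block, the distance between the two views is $|X|/(2N)$, where
$$X=\sum_{r\in\text{block}}\big(g(\mathrm{Inv}(m,s,r))-g(\mathrm{Inv}(m',s,r))\big).$$
The $2N$ arguments are distinct, so $X$ is a sum of $2N$ independent signs. By Hölder's inequality,
$$\mathbf E|X|\ge(\mathbf EX^2)^{3/2}/(\mathbf EX^4)^{1/2}\ge\sqrt{2N/3}.$$
Averaging over seeds and blocks, some $g$ gives $d(Q_m,Q_{m'})\ge1/\sqrt{6N}$. ∎

### 4.4 Example: A Strongly Symmetric Channel

Theorem 3 of [7] asserts that $\epsilon^{mt}\le2\epsilon^{rm}$ for linear codes over prime fields and products of symmetric channels. Scalar multiples, which account for the factor $q-1$ in Lemma 2, lead to a counterexample.

Let $q$ be prime, let $b=\ell=1$, and let the code be the identity. The channel input is then $(V_1,V_2)=(r,m-sr)$. For $v\ne0$ let $\mathrm{ind}(v)\in\{0,\dots,q-2\}$ be the discrete logarithm to a fixed generator, and put $\mathrm{ind}(0)=q-1$. The eavesdropper receives
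$$Z_i=\mathrm{ind}(V_i)+E_i \bmod q,\qquad i=1,2,$$
where $E_1,E_2$ are independent and uniform on $\{0,\dots,N-1\}$, with $2N\le q$. The transition matrix of one use is a circulant with permuted rows, so the channel is strongly symmetric. Its two uses have $e^{-\sigma}=q/N^2$.

If $m=0$ and $r,s\ne0$, then $\mathrm{ind}(V_2)-\mathrm{ind}(V_1)-\mathrm{ind}(-s)$ equals $0$ or $-(q-1)$. Consequently
$$Z_2-Z_1-\mathrm{ind}(-s)\in\{-(N-1),\dots,N\}\pmod q.$$
For a uniform message this event has probability $2N/q$. Together with (6), we obtain
$$\epsilon^{rm}\le\frac{\sqrt q}{2N},\qquad\epsilon^{mt}\ge1-\frac{2N+2}q.$$

For $q=101$ and $N=22$, this gives $\epsilon^{rm}<0.23$ and $\epsilon^{mt}>0.54$. For $N=\lfloor q^{3/4}\rfloor$ and $q\to\infty$, it gives $\epsilon^{rm}\to0$ and $\epsilon^{mt}\to1$. The reduction fails because the permutations that make a channel symmetric need not be translations of $\mathbb F$. The binary result of [1, 2] is not affected.

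### 4.5 Example: The Finite Field Inverter

Theorem 1 does not follow from linearity and two-universality alone. Consider the inverter $s^{-1}(m\|r)$ over $\mathrm{GF}(2^k)$ from [1, 7], with $k=2b$. Choose the basis so that the strings $0\|r$ form the subfield $K=\mathrm{GF}(2^b)$.

Color $2^{b-1}$ of the $2^b+1$ multiplicative cosets of $K^*$ red, and color all other field elements blue. The channel which outputs the color of $V$ has slack $(b-1)\ln2$. For the message $0$, the color of $V$ equals that of $s^{-1}$ unless $r=0$. For a uniform message, the two colors agree with probability at most $\frac12+2^{-b-1}$. Hence $\epsilon^{mt}\ge\frac12-2^{1-b}$. In this basis the entropy loss is linear in $k$ for every fixed $\varepsilon<1/2$.

## 5 The Entropy Loss

In this section $q$ and $0<\alpha<1/2$ are fixed, $\alpha k\le\ell\le(1-\alpha)k$, and $k\to\infty$.

### 5.1 Constant Distinguishing Advantage

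For $\xi\in\mathbb R$ define $\tau_\xi$ by
$$\ln\tau_\xi=\tfrac12\ln^2k+\xi\sqrt{\tfrac13\ln^3k}.$$
The next lemma is a variant of the theorem of Erdős and Turán [5], whose analogues for polynomials are classical; see [4, 12]. For completeness we prove the version we need, by Billingsley's moment argument [3].

**Lemma 7.** For fixed $\xi$, we have $\Pr[R\ne0,\ w_k(R)\le\tau_\xi]\to\Phi(\xi)$.

*Proof.* For $R\ne0$ we have $\ln w_k(R)=\sum_{P\mid R}\ln(k/\deg P)$. By (3), the primes of degree above $B=k/\ln k$ contribute $O((\ln\ln k)^2)$ in expectation. Since $\Pr[R=0]\to0$, it suffices to study
$$X=\sum_{\deg P\le B}\mathbb 1[P\mid R]\,\ln(k/\deg P).$$
Let $X'$ be the same sum with independent indicators of means $q^{-\deg P}$. By (2), the moments of $X$ and $X'$ agree up to order $\lfloor b/B\rfloor$, which tends to infinity. By (1),
$$\mathbf EX'=\sum_{j\le B}\frac{\ln(k/j)}j+O(\ln k)=\tfrac12\ln^2k+O(\ln k),$$
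$$\operatorname{Var}X'=\sum_{j\le B}\frac{\ln^2(k/j)}j+O(\ln^2k)=\tfrac13\ln^3k+O(\ln^2k).$$

The summands of $X'$ are bounded by $\ln k$. For fixed $i\ge3$, its $i$-th cumulant is therefore $O(\ln^{i-2}k\cdot\operatorname{Var}X')$, which is $o((\operatorname{Var}X')^{i/2})$. All standardized moments of $X'$, and hence of $X$, converge to those of the normal distribution. This implies convergence in distribution. ∎

The weight used in the security proof is, to the precision we need, the size of a cluster available to the adversary.

**Lemma 8.** For fixed $\xi$, there are disjoint clusters of size at least $\tau_\xi$ which cover a fraction at least $1-\Phi(\xi)-o(1)$ of $\mathbb F^b$.

*Proof.* Use the cells of Section 4.2 with $\Omega=\lceil\ln^2k\rceil$ and $j_1=\lfloor k/\ln^3k\rfloor$. With probability $1-o(1)$, the polynomial $R$ is nonzero and has the following three properties.

1. It has at most $\Omega$ distinct prime factors. Indeed, their expected number is at most $1+\ln k$ by (3).
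2. Each prime factor with degree in $[j_0,j_1]$ lies in a cell. By (2), this fails with probability at most $\sum_{j=j_0}^{j_1}kq^{-j}\le k^{-2}$.
3. No cell contains two prime factors, counted with multiplicity. By (2), this fails with probability at most $\sum_{j=j_0}^{j_1}\pi_jh_jq^{-2j}\le k^{-2}$.

In this case Lemma 5 shows that $C(R)$ is a cluster and that
$$\ln|C(R)|\ge\sum_{\substack{P\mid R\\ j_0\le\deg P\le j_1}}\ln\frac{\ell}{4\Omega\deg P}=\ln w_k(R)-Y,$$
where
$$Y=\sum_{\substack{P\mid R\\ \deg P\notin[j_0,j_1]}}\ln\frac k{\deg P}\ +\sum_{\substack{P\mid R\\ j_0\le\deg P\le j_1}}\ln\frac{4\Omega k}\ell\ \ge0.$$
By (3), $\mathbf E[Y\,\mathbb 1[R\ne0]]=O(\ln k\ln\ln k)$. Thus $Y/\ln^{3/2}k\to0$ in probability, and the claim follows from Lemma 7. ∎

**Theorem 2.** Fix $q$, $\alpha$ and $0<\varepsilon<1$, and let $\alpha k\le\ell\le(1-\alpha)k$. As $k\to\infty$,
$$\Lambda(\varepsilon)=\tfrac12\ln^2k+\big(\Phi^{-1}(1-\varepsilon)+o(1)\big)\sqrt{\tfrac13\ln^3k}.$$

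*Proof.* First let $\xi>\Phi^{-1}(1-\varepsilon)$, and suppose that $\sigma(W)\ge\ln\tau_\xi+\ln k$. Apply Theorem 1 with $t=k$, $\tau=\tau_\xi$ and $\delta=0$. By Lemma 7,
$$\epsilon^{mt}(W)\le\sqrt{(q-1)e/k}+1-\Phi(\xi)+o(1),$$
uniformly in $W$. For large $k$ this is at most $\varepsilon$, so $\Lambda(\varepsilon)\le\ln\tau_\xi+\ln k$.

Now let $\xi<\Phi^{-1}(1-\varepsilon)$. Choose a constant $c$ with $(1-\Phi(\xi))(1-q^{-c})>\varepsilon$. For large $k$, Lemmas 8 and 4 give a channel with $\epsilon^{mt}(W)>\varepsilon$ and $\sigma(W)\ge\ln\tau_\xi-O(1)$.

Letting $\xi$ tend to $\Phi^{-1}(1-\varepsilon)$ from either side proves the theorem. ∎

### 5.2 Example: Wiretap Channel II

If the code may be nonlinear, the attack can be carried out by an adversary who merely reads symbols. Fix $0<\beta<1/2$ and let $\tau=\exp((\frac12-\beta)\ln^2k)$. By Lemma 8, clusters of size at least $\tau$ cover a fraction $1-o(1)$ of $\mathbb F^b$.

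Let $q^h$ be the largest power of $q$ not exceeding $\tau/k$. Cut each cluster into clusters of size exactly $q^h$, discarding at most a fraction $1/k$ of it. Apply Lemma 4 with $c=\lceil\log_qk\rceil$. Every output other than $\bot$ has exactly $q^{h+\ell-c}$ preimages. Split the preimages of $\bot$ into sets of the same size. This partitions $\mathbb F^k$ into $q^{b-h+c}$ equal parts. Let $\mathrm{ECC}$ be a permutation of $\mathbb F^k$ whose first $b-h+c$ output symbols name the part.

Suppose that the adversary may read any $b-h+c$ symbols. Every choice has slack $(h-c)\ln q=\ln\tau-O(\ln k)$, so by (6), $\epsilon^{rm}$ decays faster than any power of $k$. Yet reading the first symbols gives $\epsilon^{mt}\to1$.

### 5.3 Vanishing Distinguishing Advantage

For small $\varepsilon$, the adversary can concentrate on rare values of $R$ with unusually many factors of small degree.

**Theorem 3.** Fix $q$ and $\alpha$, and let $\alpha k\le\ell\le(1-\alpha)k$. Let $\varepsilon=e^{-\kappa}$, where $u=\kappa/\ln k\to\infty$ and $\kappa=o(k)$. Then
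$$\Lambda(\varepsilon)=(1+o(1))\,\rho\kappa,\qquad\text{where }\ \rho=\max\Big\{2,\frac{\ln k}{\ln u}\Big\}.$$

*Proof. Upper bound.* Take $t=k/u$ and $\lambda=1/(\rho-1)\le1$. Since $\rho-1\ge\ln t/\ln u$, we have $t^\lambda\le u$. Lemma 3 gives
$$\mathbf E\big[w_t(R)^\lambda\,\mathbb 1[R\ne0]\big]\le e^{\rho u},\qquad \rho u=\kappa\max\Big\{\frac2{\ln k},\frac1{\ln u}\Big\}=o(\kappa).$$
Define $\tau$ by $\tau^\lambda=4e^{\rho u}/\varepsilon$, so that $\ln\tau=(1+o(1))(\rho-1)\kappa$. For large $k$ we have $q^{-b}\le\varepsilon/4$. The set $G$ of Theorem 1 then satisfies
$$\Pr[R\notin G]\le\varepsilon/2,\qquad \mathbf E\big[w_t(R)\mathbb 1[R\in G]\big]\le\tau^{1-\lambda}e^{\rho u}=\tau\varepsilon/4.$$
By Theorem 1, $\epsilon^{mt}(W)\le\varepsilon$ whenever
$$\sigma(W)\ge\ln(q-1)+u+\ln\tau+\kappa=(1+o(1))\rho\kappa.$$

*Lower bound.* Apply Lemma 6 with the largest power $N$ of $q$ which is less than $1/(6\varepsilon^2)$. This gives $\Lambda(\varepsilon)\ge2\kappa-O(1)$ and settles the case $u\ge\sqrt k$. Assume from now on that $u<\sqrt k$, so that $\rho=\ln k/\ln u$.

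Fix $0<\beta<1/4$ and use the cells of Section 4.2 with
$$\Omega=\Big\lfloor\frac{(1-\beta)\kappa}{\ln u}\Big\rfloor,\qquad j_1=\lfloor k^\beta\rfloor.$$
For large $k$ we have $\Omega\le\kappa\le\sqrt k\ln k$. Moreover $\Omega\to\infty$ and $\Omega j_1=o(k)$.

Let $\mathcal B$ be the set of products $P_0P_1\cdots P_\Omega$ of degree $b-1$ in which $P_1,\dots,P_\Omega$ lie in distinct cells and $P_0$ is any prime. Necessarily $\deg P_0>j_1$, so exactly $\Omega$ cells are active. By Lemma 5, $\mathcal B$ is a disjoint union of clusters whose sizes lie between
$$\tau'=\Big(\frac{\ell}{4\Omega j_1}\Big)^\Omega\qquad\text{and}\qquad k^\Omega.$$

We next bound the size of $\mathcal B$. Give a cell of degree $j$ the mass $h_jq^{-j}\le k^{-3}$. By (1), the total mass $\nu$ of all cells satisfies
$$\nu\ge\sum_{j=j_0}^{j_1}\frac1{4j}\ge\frac\beta5\ln k$$
for large $k$. Given $P_1,\dots,P_\Omega$, there are at least $q^{b-1-\sum_{i\ge1}\deg P_i}/(2k)$ choices of $P_0$. Choosing the distinct cells one after another and dividing by $\Omega!$, we obtain
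$$\frac{|\mathcal B|}{q^b}\ge\frac1{2qk}\cdot\frac{(\nu-\Omega k^{-3})^\Omega}{\Omega!}\ge\frac1{2qk}\Big(\frac\nu{2\Omega}\Big)^\Omega\ge\frac1{2qk}\Big(\frac\beta{10u}\Big)^\Omega\ge e^{-(1-\beta+o(1))\kappa}.$$

For large $k$ this exceeds $3\varepsilon$, while a single cluster covers a fraction at most $k^\Omega q^{-b}\le\varepsilon$. We can therefore select clusters which together cover a fraction $p\in[3\varepsilon,4\varepsilon]$. Lemma 4 with $c=1$ gives a channel with $\epsilon^{mt}(W)\ge3\varepsilon/2$ and
$$e^{-\sigma(W)}\le\frac{4q\varepsilon}{\tau'}+q^{-b}\le\frac{5q\varepsilon}{\tau'}.$$

Finally, $\Omega\le u\ln k$ and $\Omega\ln u\le\kappa$ imply
$$\ln\tau'\ge\Omega\big((1-\beta-o(1))\ln k-\ln u\big)\ge\big((1-\beta)^2-o(1)\big)\rho\kappa-\kappa.$$
Hence
$$\Lambda(\varepsilon)\ge\kappa+\ln\tau'-O(1)\ge\big((1-\beta)^2-o(1)\big)\rho\kappa.$$
Since $\beta$ can be arbitrarily small, the theorem follows. ∎

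For $\kappa=k^\gamma$ with fixed $0<\gamma<1$, we have $\rho\to\max\{2,1/\gamma\}$, as stated in the abstract. Between the two theorems lies the range $k^{-O(1)}\le\varepsilon\le1/2$. There $\Lambda(\varepsilon)=\Theta(\ln^2k)$, by (8), Theorem 2 and the monotonicity of $\Lambda$.

## 6 Conclusion and Outlook

The plain Toeplitz inverter hides every message on every classical, seed-independent channel that leaves enough min-entropy. The amount required is governed by the factorization of the sender's randomness. At constant rate and constant error it exceeds the amount for random messages by about $\frac12\ln^2k$. This is unbounded, but too small to affect the rate or a second-order term of order $\sqrt k$.

We have not determined the leading constant for polynomially small $\varepsilon$. Our asymptotic attacks use specially designed channels or nonlinear codes, and we do not know whether any additional loss occurs for a linear code on a fixed memoryless channel. The entropy loss of the finite field inverter in a polynomial basis also remains open. There, products are reduced modulo an irreducible polynomial, so unique factorization no longer controls the collisions.
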